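\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{property}{Property}
\def\ig{{\mathrm{IG}}}

\begin{document}

\title{Capacity Bounds for the Additive Inverse Gaussian Noise Channel:
A Proof from One Gaussian Integral}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Srinivas, Adve and Eckford bounded the capacity of the additive inverse
Gaussian (IG) noise channel from above and below, for nonnegative inputs
under a mean constraint. Their proof imports the additivity theorem for IG
variables and the entropy of the generalized IG distribution. We give a
short, self-contained proof of the same bounds, including the
Bessel-function formula for the entropies, for all positive values of the
parameters. One substitution turns the convolution that defines the output
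density into the mean of an IG density, which the mean constraint requires
us to know in any case. The only integral evaluated is the Gaussian
integral. The proof uses no transforms, no uniqueness theorem, no Brownian
motion, and nothing about Bessel functions beyond their integral definition.
\end{abstract}

\section{Introduction}

In a molecular timing channel, a message selects the instant at which a
molecule is released, and the receiver sees the instant at which it arrives.
Srinivas, Adve and Eckford~\cite{sae} observed that, in a fluid drifting
toward the receiver, the travel time acts as additive noise with an inverse
Gaussian (IG) distribution. Their main result~\cite[Theorem~1]{sae} bounds
the capacity of this \emph{additive inverse Gaussian noise} (AIGN) channel
when the mean release time is constrained. The upper bound compares the
output with an exponential variable, and the lower bound uses an IG input.

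Two cited results carry the weight of their proof. One is the entropy of
the generalized IG distribution~\cite{kaw}. The other, on which the lower
bound rests, is that a sum of independent IG variables with matched
parameters is again IG~\cite{twe,chh}. This is usually proved by computing
a Laplace or Fourier transform and invoking the uniqueness theorem, or by
applying the strong Markov property to Brownian first passage times.

Related work falls into two groups. The first concerns the channel. Chang
and Moser~\cite{cm} and Li, Moser and Guo~\cite{lmg} derived further bounds
and the asymptotic capacity; see~\cite{gmn} for a survey. We are not aware
of a different proof of the lower bound of~\cite{sae} in this literature.

The second group concerns the distribution, and supplies our tools. The
symmetrization in Property~\ref{prop:mean} is the classical
Cauchy--Schl\"omilch argument~\cite{amd}. Closest to the present paper,
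Bhadra \emph{et al.}~\cite{bha} point out that IG convolutions can be
obtained from integral identities of this kind, and write out the analogous
calculation for Cauchy variables. Hoyle, Hughston and Macrina~\cite{hoy}
give a closed-form antiderivative for the stable-$\frac12$ bridge density,
which is our convolution integrand up to normalization. The variable
$1/n-1/(n+x)$ that we substitute is the one in the Matsumoto--Yor
independence property~\cite{my,lw}.

This paper combines these tools into a complete proof by elementary
calculus. It makes two simplifications:
\begin{itemize}
\item The output density is found directly. After one substitution, the
convolution is the average of an affine function under an IG density, so it
can be read off from the mean (Property~\ref{prop:output}).
\item A single formula, the density of the logarithm of the noise, gives
that mean (Property~\ref{prop:mean}) and also gives the three terms of the
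entropy in the form required (Property~\ref{prop:entropy}).
\end{itemize}
The theorem, the choice of input and the comparison with an exponential are
due to~\cite{sae}, and the three properties are known facts. Our
contribution is the short route from the noise density to the theorem.

Section~\ref{sec:model} defines the channel, Section~\ref{sec:bounds}
proves the bounds, and Section~\ref{sec:conc} compares the argument with
the alternatives. The entropy is computed in the Appendix.

\textbf{Notation:} Logarithms are natural. A random variable $Z$ with
probability density function (pdf) $f_Z$ has differential entropy
$h(Z)=E[-\log f_Z(Z)]$. For $z>0$ and real $\gamma$, the modified Bessel
function of the third kind is
\begin{equation}
\label{eq:K}
K_\gamma(z)=\frac12\int_{-\infty}^{\infty}e^{\gamma u-z\cosh u}\,du .
\end{equation}

\section{System and Channel Model}
\label{sec:model}

A molecule released at time $X\ge0$ arrives at time
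\begin{equation}
\label{eq:channel}
Y=X+N ,
\end{equation}
where $N$ is independent of $X$ and has the distribution
$\ig(\mu,\lambda)$ for some $\mu,\lambda>0$. That is,
\begin{equation}
\label{eq:IG}
f_N(n)=\sqrt{\frac{\lambda}{2\pi n^3}}\,
\exp\left(-\frac{\lambda(n-\mu)^2}{2\mu^2n}\right),\qquad n>0 .
\end{equation}
In the physical model of~\cite{sae}, $\mu=d/v$ and $\lambda=d^2/\sigma^2$,
where $d$ is the distance to the receiver, $v>0$ is the drift velocity, and
$\sigma^2$ is the variance of the Brownian motion per unit time. Only
\eqref{eq:channel} and~\eqref{eq:IG} are used below.

Put $\kappa=\lambda/\mu^2$. For $a>0$, write the $\ig(a,\kappa a^2)$
density as
\begin{equation}
\label{eq:p}
p_a(t)=a\sqrt{\frac{\kappa}{2\pi t^3}}\,
\exp\left(-\frac{\kappa}{2}\,\frac{(t-a)^2}{t}\right),\qquad t>0,
\end{equation}
with $p_a(t)=0$ for $t\le0$. Thus $f_N=p_\mu$. Each $p_a$ is bounded,
since it is continuous and tends to zero at $0$ and at $\infty$.

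\section{Capacity Bounds}
\label{sec:bounds}

\subsection{Main Result}

Fix $m>0$, and write $M=m+\mu$.

\begin{defn}
The capacity of the AIGN channel under the mean constraint $m$ is
\begin{equation}
\label{eq:C}
C=\sup\{I(X;Y): X\ge0,\ E[X]\le m\}.
\end{equation}
\end{defn}

We allow arbitrary input distributions. The input used for the lower bound
has a pdf, so the result is the same if, as in~\cite{sae}, the optimization
is written over pdfs. We first establish three properties of the
densities~\eqref{eq:p}.

\begin{property}[Mass and mean]
\label{prop:mean}
For every $a>0$, $p_a$ is a pdf with mean $a$.
\end{property}

\begin{IEEEproof}
With $t=ae^u$ and $z=\kappa a$,
\begin{equation}
\label{eq:log}
p_a(t)\,dt=e^{-u/2}\,\sqrt{\frac{z}{2\pi}}\,e^{-z(\cosh u-1)}\,du .
\end{equation}
So $\int p_a(t)\,dt$ and $\int(t/a)\,p_a(t)\,dt$ are the integrals of
$e^{-u/2}$ and of $e^{u/2}$ against the same even function. Both therefore
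equal
\[
\int_{-\infty}^{\infty}\cosh\frac u2\,\sqrt{\frac{z}{2\pi}}\,
e^{-z(\cosh u-1)}\,du
=\int_{-\infty}^{\infty}\frac{e^{-w^2/2}}{\sqrt{2\pi}}\,dw=1,
\]
where $w=2\sqrt z\,\sinh(u/2)$.
\end{IEEEproof}

\begin{property}[Entropy]
\label{prop:entropy}
For all $\mu,\lambda>0$, and with $z=\lambda/\mu$, the entropy of
$\ig(\mu,\lambda)$ is the finite number
\begin{equation}
\label{eq:h}
h_{\ig(\mu,\lambda)}=\log\bigl(2\mu K_{-1/2}(z)\bigr)
+\frac32\,\frac{\frac{\partial}{\partial\gamma}K_\gamma(z)
\big|_{\gamma=-1/2}}{K_{-1/2}(z)}
+\frac z2\,\frac{K_{1/2}(z)+K_{-3/2}(z)}{K_{-1/2}(z)} .
\end{equation}
\end{property}

This follows on taking the logarithm of~\eqref{eq:log}; the few lines
needed are in the Appendix.

\begin{property}[Output density]
\label{prop:output}
If $X$ has pdf $p_m$, then $Y$ has pdf $p_M$.
\end{property}

\begin{IEEEproof}
Fix $y>0$ and let $c=m\mu/y$. For $0<n<y$, put $x=y-n$ and
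\[
s=\frac{\mu^2}{n}-\frac{\mu^2}{y}=\frac{\mu^2x}{ny},
\qquad\text{so that}\qquad
\frac{c^2}{s}=\frac{m^2}{x}-\frac{m^2}{y}.
\]
Then $s-2c+c^2/s=m^2/x+\mu^2/n-M^2/y$, which is to say
\[
\frac{(x-m)^2}{x}+\frac{(n-\mu)^2}{n}
=\frac{(y-M)^2}{y}+\frac{(s-c)^2}{s}.
\]
The exponentials therefore cancel in the quotient
\[
\frac{p_m(x)\,p_\mu(n)}{p_M(y)\,p_c(s)}
=\frac{m\mu}{Mc}\left(\frac{ys}{xn}\right)^{3/2}
=\frac yM\left(\frac\mu n\right)^3 .
\]
As $n$ increases from $0$ to $y$, $s$ decreases from $\infty$ to $0$. We
have $|ds|=(\mu/n)^2\,dn$ and $y\mu/n=\mu+ms/c$. Hence
\begin{equation}
\label{eq:key}
f_Y(y)=\int_0^y p_m(y-n)\,p_\mu(n)\,dn
=\frac{p_M(y)}{M}\int_0^\infty\Bigl(\mu+\frac{ms}{c}\Bigr)p_c(s)\,ds .
\end{equation}
By Property~\ref{prop:mean}, the last integral is $\mu+m=M$.
\end{IEEEproof}

We can now prove the bounds.

\begin{theorem}[Srinivas, Adve and Eckford]
\label{thm:main}
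For all $\mu,\lambda,m>0$, the capacity~\eqref{eq:C} satisfies
\begin{equation}
\label{eq:main}
h_{\ig(m+\mu,(\lambda/\mu^2)(m+\mu)^2)}-h_{\ig(\mu,\lambda)}
\;\le\;C\;\le\;
\log\bigl((\mu+m)e\bigr)-h_{\ig(\mu,\lambda)},
\end{equation}
with the entropies given by~\eqref{eq:h}.
\end{theorem}

\begin{IEEEproof}
Let $X\ge0$ with $E[X]\le m$. Then $Y>0$, and $E[Y]\le M$ by
Property~\ref{prop:mean}. The pdf $f_Y(y)=E[p_\mu(y-X)]$ is bounded, so
$h(Y)$ is well defined and greater than $-\infty$.

Let $g(y)=e^{-y/M}/M$ for $y>0$. Since $\log t\le t-1$ and
$E[g(Y)/f_Y(Y)]\le\int_0^\infty g(y)\,dy=1$, we have
$E[\log(g(Y)/f_Y(Y))]\le0$. Therefore
\[
h(Y)\le E[-\log g(Y)]=\log M+\frac{E[Y]}{M}\le\log(Me).
\]
Both $h(Y)$ and $h(N)$ are thus finite, and
\begin{equation}
\label{eq:I}
I(X;Y)=E\left[\log\frac{p_\mu(Y-X)}{f_Y(Y)}\right]
=h(Y)-h_{\ig(\mu,\lambda)} .
\end{equation}
The last two displays give the upper bound.

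Now let $X$ have pdf $p_m$. It meets the constraint by
Property~\ref{prop:mean}, and $Y\sim\ig(M,\kappa M^2)$ by
Property~\ref{prop:output}. For this input, \eqref{eq:I} equals the
left-hand side of~\eqref{eq:main}.
\end{IEEEproof}

\section{Discussion and Conclusions}
\label{sec:conc}

None of the following remarks is needed for the proof.

\emph{Comparison with Earlier Proofs}: The argument printed in~\cite{sae}
is brief because its ingredients are cited, so the comparison must include
their proofs. The transform proof of additivity needs the normalization in
Property~\ref{prop:mean}, a calculation of the transform, and then the
uniqueness theorem to return to distributions. The Brownian proof needs the
first passage law and the strong Markov property. In~\eqref{eq:key},
Property~\ref{prop:mean} is all that is needed. It normalizes the
densities, bounds the output mean, shows that the input is admissible, and
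identifies the output.

\emph{Independence}: The additivity property is stated in the arXiv version
of~\cite{sae} without assuming independence, and in that generality it
fails. For example, $N+N$ has distribution $\ig(2\mu,2\lambda)$ rather than
$\ig(2\mu,4\lambda)$. The theorem is unaffected, because the input and the
noise are independent.

\emph{The Entropy Power Inequality}: One might hope to replace
Property~\ref{prop:output} with the bound
$I(X;Y)\ge\frac12\log(1+e^{2h(X)-2h(N)})$ given by the entropy power
inequality~\cite{cov}. Since $h(X)\le\log(me)$, that bound is $O(m^2)$ as
$m\to0$ with the noise fixed. On the other hand, the known
exponential-integral form of the entropy~\cite{cm,lmg} reads
\[
h_{\ig(a,\kappa a^2)}=\frac12\log\frac{2\pi ea}{\kappa}
-\frac32\int_0^\infty\frac{e^{-t}}{2\kappa a+t}\,dt .
\]
The integral decreases in $a$, so the lower bound in~\eqref{eq:main} is at
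least $\frac12\log(1+m/\mu)$. This shortcut therefore does not recover the
theorem for small $m$.

In conclusion, the capacity bounds of~\cite{sae} follow at full strength
from the Gaussian integral, elementary substitutions, and the inequality
$\log t\le t-1$.

\appendix[Differential Entropy of the IG Distribution]

We prove Property~\ref{prop:entropy}. Let $N\sim\ig(\mu,\lambda)$,
$U=\log(N/\mu)$ and $z=\lambda/\mu$. By~\eqref{eq:log}, the pdf of $U$ is
proportional to $e^{-u/2-z\cosh u}$. By~\eqref{eq:K}, its normalizing
constant is $2K_{-1/2}(z)$. Since $f_N(N)=f_U(U)/(\mu e^U)$,
\begin{equation}
\label{eq:logf}
-\log f_N(N)=\log\bigl(2\mu K_{-1/2}(z)\bigr)+\frac32\,U
+\frac z2\,\bigl(e^U+e^{-U}\bigr).
\end{equation}
Again by~\eqref{eq:K}, $E[e^{\theta U}]=K_{\theta-1/2}(z)/K_{-1/2}(z)$.
This is finite for every real $\theta$, so $E[U]$ is finite and equals its
derivative at $\theta=0$. Taking expectations in~\eqref{eq:logf} now
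gives~\eqref{eq:h} term by term. \hfill$\blacksquare$

\end{document}
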